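# Time-Varying Graph Signal Recovery: Minimax Rates and a Polynomial Gap Between Convex and ERF Low-Rank Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying graph signals are often recovered by combining a Sobolev smoothness term with a low-rank penalty. Guo, Lou, Qin and Yan observed numerically that a nonconvex penalty built from the error function (ERF) improves on convex models. We determine how accurate any method can be, and prove that the improvement can be polynomially large. We consider signals of rank at most $k$ on $n$ vertices with temporal smoothness $\theta>1/2$, observed at random entries in Gaussian noise. On every graph, under an explicit sampling condition, the minimax error is determined up to constants by counting frequency pairs in the first $k$ rows and columns of the joint spectrum. A polynomial-time algorithm attains it. So do global minimizers of the tuned ERF model, under mild further conditions on the sampling rate and the signal strength. In contrast, for fixed Sobolev parameters, a fixed sampling rate, large $n/k$ and long records in an explicit range, every convex penalty on the singular values, combined with the Sobolev term, loses a factor of order at least $(n/k)^{1/(4\theta+2)}$ in worst-case squared error. This holds on every graph, even if the tuning uses the true signal.

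## 1 Introduction

Measurements of air quality, sea temperature or infection counts form a matrix whose rows are the vertices of a graph and whose columns are time instances. Many entries are missing, and the others are noisy. Recovery methods compensate by assuming that the signal is smooth in space and time and that the matrix has low rank.

Many models express these two assumptions, and they have mostly been compared by experiment. This leaves three questions. How much does low rank help once smoothness has been used? Does any existing model obtain the full benefit? Is a nonconvex penalty needed to obtain it?

### 1.1 The Recovery Problem

Consider a weighted undirected graph on $n\ge2$ vertices, without loops or isolated vertices. Its symmetrically normalized Laplacian $L$ has eigenvalues in $[0,2]$ and trace $n$. For $m\ge2$ time instances, let $N$ be the $m\times m$ lower shift matrix. Given $\epsilon,r>0$ and $\theta>1/2$, put
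$$
S=(L+\epsilon I)^r,\qquad D_\theta=(I-N)^\theta=\sum_{j<m}(-1)^j\binom{\theta}{j}N^j,\qquad T=D_\theta D_\theta^T .
$$
Thus $D_\theta$ is the untruncated Grünwald–Letnikov difference with a zero boundary condition.

Let $(s_a,u_a)$ and $(t_b,v_b)$ be orthonormal eigenpairs of $S$ and $T$, in increasing order. The joint Fourier coefficients of $X\in\mathbb R^{n\times m}$ are $\widetilde X_{ab}=u_a^TXv_b$. With $HX=SXT$, the Sobolev smoothness term is
$$
\|X\|_H^2=\operatorname{tr}(D_\theta^TX^TSXD_\theta)=\langle X,HX\rangle=\sum_{a,b}s_at_b\widetilde X_{ab}^2 .
$$
For $1\le k\le\min(n,m)$ and $R>0$, the signal class is
$$
\mathcal F=\{X:\ \operatorname{rank}X\le k,\ \|X\|_H\le R\}.
$$

We observe a mask $J$ with independent Bernoulli$(p)$ entries, and the data
$$
Y=J\circ X+\Xi,\qquad \Xi=\eta\,J\circ W .
$$
Here $\eta>0$, and $W$ is a standard Gaussian matrix independent of $J$. The minimax error for the mask $J$ is
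$$
\mathcal R(J)=\inf_{\widehat X}\ \sup_{X\in\mathcal F}\ \mathbb E\big[\|\widehat X-X\|_F^2\,\big|\,J\big],
$$
where the infimum is over all estimators. Dividing by $nm$ gives the mean squared error per entry.

### 1.2 Related Works

Guo, Lou, Qin and Yan [1] place the models of Table 1 in one framework, which we write as
$$
\min_Z\ \tfrac12\|Y-J\circ Z\|_F^2+\tfrac12\langle Z,QZ\rangle+\Psi(Z). \tag{1}
$$
The operator $Q$ measures smoothness, and $\Psi$ depends only on the singular values $\sigma_i(Z)$. Their own least-squares model minimizes
$$
F(Z)=\tfrac12\|Y-J\circ Z\|_F^2+\tfrac\alpha2\|Z\|_H^2+\beta\|Z\|_{\rm erf},\qquad
\|Z\|_{\rm erf}=\sum_i\int_0^{\sigma_i(Z)}e^{-x^2/\sigma^2}dx. \tag{2}
$$
Their analysis, like later work on nonconvex ADMM [8], concerns convergence to stationary points. It does not bound the recovery error.

**Table 1.** Models of the form (1). The last column gives the order of the worst-case squared error divided by the minimax error, as proved in Section 3 under the assumptions stated there.

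| Method | $QZ$ | $\Psi(Z)$ | Error ratio |
|---|---|---|---|
| GS [2] | $\alpha LZ$ | $0$ | $\ge(n/k)^{1/(4\theta+2)}$ |
| Tikhonov [3], $\theta=1$ | $\alpha LZ+\gamma ZT$ | $0$ | $\ge(n/k)^{1/6}$ |
| TGSR [4], $\theta=1$ | $\alpha LZT$ | $0$ | $\ge(n/k)^{1/6}$ |
| LRDS [5], $\theta=1$ | $\alpha LZT$ | $\beta\lVert Z\rVert_*$ | $\ge(n/k)^{1/6}$ |
| Sobolev [6], $\theta=1$ | $\alpha SZT$ | $0$ | $\ge(n/k)^{1/6}$ |
| LRGTS [7], $\theta=2$ | $\alpha LZ+\gamma ZT$ | $\beta\lVert Z\rVert_*$ | $\ge(n/k)^{1/10}$ |
| ERF [1], tuned | $\alpha SZT$ | $\beta\lVert Z\rVert_{\rm erf}$ | $1$ |

Error rates for smooth graph signals without a rank constraint appear in [9, 10]. The closest earlier work is by Koltchinskii and Rangel [11]. They estimate bounded symmetric low-rank kernels whose smoothness is measured in one variable at a time, and their bounds match up to logarithms under spectral assumptions. Alquier, Marie and Rosier [12] treat low-rank time series with smooth trends and no graph. Their parameter count is the one behind Corollary 1 below. Our Theorem 1 treats the product norm $\|\cdot\|_H$ for an arbitrary graph spectrum, with no logarithmic loss in the noise term.

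Without smoothness, nuclear norm penalization is minimax optimal up to logarithms [13]. Rank penalization has similar guarantees [14], and concave penalties improve on the nuclear norm when the singular values are large [15]. Limitations are known for combinations of norms in compressed sensing [16], and for separable penalties in sparse regression with specially constructed designs [17]. Our gap arises under ordinary random sampling and applies to all convex functions of the singular values at once.

### 1.3 Contributions

1. We find the minimax error on every graph, up to constants independent of the graph, under an explicit sampling condition. One linear solve followed by truncated singular value decompositions attains it (Theorem 1).
2. We prove that global minimizers of the tuned ERF model obey the same upper bound when $pm\ge\log^4(nm)$, apart from a term $\eta^2n/p$. For fixed $\epsilon$ and $r$, so does every descent method started from an explicit point (Theorem 2).
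3. For fixed $\epsilon,r,p$, large $n/k$ and long records, we prove that convex spectral penalties combined with smoothness terms of bounded order lose a power of $n/k$. The same holds for every stationary point when the nonconvexity of the penalty is bounded (Theorem 3).

### 1.4 Organization

Section 2 gives the minimax rate, the algorithm and the analysis of the ERF model. Section 3 proves the gap and discusses its scope. Section 4 concludes.

## 2 Optimal Recovery

Fix a failure probability $\delta\in(0,1/2)$. In this section, positive constants $c,C,c_0,C_1$ depend only on $\theta$ and $\delta$. We write $\asymp$ for equality up to constants and $\|\cdot\|$ for the operator norm. We use the following known facts.

**(F1)** A centered Gaussian $n_1\times n_2$ matrix $Z$ whose entries have covariance matrix at most $\kappa^2I$ satisfies $\mathbb E\|Z\|^2\le C\kappa^2(n_1+n_2)$. This follows from the case of independent entries by adding an independent Gaussian matrix and using Jensen's inequality.

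**(F2)** Let $Z_i$ be independent symmetric matrices of size $n_1\ge2$ with $\|Z_i\|\le\nu$. If they are positive semidefinite, then $\mathbb E\|\sum Z_i\|\le2\|\sum\mathbb EZ_i\|+\nu\log n_1$. If they are centered and $\|\sum\mathbb EZ_i^2\|\le v$, then $\mathbb P(\|\sum Z_i\|\ge x)\le2n_1e^{-x^2/(2v+2\nu x/3)}$. These are the matrix Chernoff and Bernstein inequalities [18].

**(F3)** A centered Gaussian $n_1\times n_2$ matrix $Z$ satisfies
$$
\mathbb E\|Z\|^2\le C\big(\|\mathbb EZZ^T\|+\|\mathbb EZ^TZ\|+\|\operatorname{Cov}Z\|\log^3(n_1+n_2)\big),
$$
where $\operatorname{Cov}Z$ is the covariance matrix of its entries. This is the bound of Bandeira, Boedihardjo and van Handel [19, Theorem 1.2], combined with symmetric dilation and the equivalence of Gaussian moments.

### 2.1 The Hook Dimension

The *hook* is the set of cells $\mathcal K=\{(a,b):\min(a,b)\le k\}$ in $\{1,\dots,n\}\times\{1,\dots,m\}$. A cell is *active* at level $\tau$ if $s_at_b\le\tau$. Define
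$$
d(\tau)=\#\{(a,b)\in\mathcal K:\ s_at_b\le\tau\},\qquad
\tau_*=\sup\{\tau>0:\ \tau\,d(\tau)\le pR^2/\eta^2\}.
$$
Since $d$ is nondecreasing and right-continuous,
$$
\frac{\eta^2d(\tau)}p\le\frac{R^2}\tau\quad(\tau<\tau_*),\qquad
\frac{\eta^2d(\tau_*)}p\ge\frac{R^2}{\tau_*}. \tag{3}
$$

The level $\tau_*$ is the resolution permitted by the noise. The resolution supported by the mask is described by
$$
\tau_p=s_n\Big(\frac{p}{g\log(nm)}\Big)^{2\theta},\qquad g=\max_i\big[(S/s_n)^{-1/(2\theta)}\big]_{ii}.
$$
On every graph, $1\le g\le(1+2/\epsilon)^{r/(2\theta)}$.

A signal of rank $k$ may have all its coefficients outside the hook. To control them, we partition the complement of $\mathcal K$ into the *blocks*
$$
(\ell,2\ell]\times(k,2\ell]\quad\text{and}\quad(k,\ell]\times(\ell,2\ell],\qquad \ell=k,2k,4k,\dots
$$
We intersect these with the index range and discard the empty ones. We write $\ell_B$ for the scale $\ell$ of a block $B$.

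**Lemma 1.** *Let $\omega_{ab}\ge0$ be nonincreasing in each index, and let $\omega_B$ be its maximum on $B$. Then*
$$
\sum_Bk\ell_B\,\omega_B\le4\sum_{(a,b)\in\mathcal K}\omega_{ab}.
$$

*Proof.* Assign the cells $(\ell/2,\ell]\times[1,k]$ to the block of the first kind at scale $\ell$. There are at least $k\ell/2$ of them, they lie in the hook, and each has weight at least $\omega_B$. Different scales receive disjoint sets of cells. Hence blocks of the first kind contribute at most $2\sum_{\mathcal K}\omega_{ab}$. For the second kind, use $[1,k]\times(\ell/2,\ell]$. ∎

### 2.2 Fractional-Order Differences

**Lemma 2.** *The following hold.*

*(a) $[(I+T/u)^{-1}]_{jj}\le Cu^{1/(2\theta)}$ for all $j$ and all $u>0$.*

*(b) Every window of $w$ consecutive times supports a unit vector $x$ with $x^TTx\le Cw^{-2\theta}$.*

*(c) $t_b\asymp(b/m)^{2\theta}$ and $\sum_{b'\le b}v_{b'}(j)^2\le Cb/m$ for all $b$ and $j$.*

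*Proof.* (a) We may assume $\zeta:=u^{1/(2\theta)}<1$. On the unit disc define
$$
f_1(z)=(1+\zeta-z)^{-\theta},\qquad
f_2(z)=1-(1-z)^\theta f_1(z)=1-\Big(1-\frac{\zeta}{1+\zeta-z}\Big)^\theta .
$$
We have $|1+\zeta-e^{i\phi}|\ge c(\zeta+|\phi|)$ for $|\phi|\le\pi$, and $|1-(1-y)^\theta|\le C|y|$ for $|y|\le1$. By Parseval's identity and $\theta>1/2$, the squared Taylor coefficients of $f_1$ and $f_2$ have sums at most $C\zeta^{1-2\theta}$ and $C\zeta$, respectively.

Since $I=D_\theta f_1(N)+f_2(N)$, every $x\in\mathbb R^m$ satisfies
$$
x_j=\langle D_\theta^Tx,f_1(N)e_j\rangle+\langle x,f_2(N)e_j\rangle .
$$
Therefore $x_j^2\le C\zeta\,x^T(I+T/u)x$ for all $x$, which is equivalent to (a).

(b) Put $q=\lceil\theta\rceil$, extend vectors by zero to $\mathbb Z$, and let $\nabla$ be the first difference. Parseval's identity and Hölder's inequality give
$$
x^TTx\le\|\nabla^qx\|_2^{2\theta/q}\,\|x\|_2^{2-2\theta/q}.
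$$
Fix a smooth function $\chi$ that is positive on $(0,1)$ and zero elsewhere. For disjoint windows of length $w$ starting at times $j_i$, let $x$ be the restriction to $\mathbb Z$ of $f(y)=\sum_iz_i\,\chi((y-j_i+\frac12)/w)$. Then
$$
\|x\|_2^2\ge cw\sum z_i^2,\qquad \|\nabla^qx\|_2^2\le C\int|f^{(q)}|^2\le Cw^{1-2q}\sum z_i^2 .
$$
Thus $x^TTx\le Cw^{-2\theta}\|x\|_2^2$ for all coefficients $z_i$. A single window gives (b).

(c) Taking $b$ windows of length $\lfloor m/b\rfloor$ in the last construction gives $t_b\le C(b/m)^{2\theta}$ by the Courant–Fischer theorem. Part (a) with $u=t_b$ gives $\sum_{b'\le b}v_{b'}(j)^2\le Ct_b^{1/(2\theta)}$. This proves the second claim. Summing it over $j$ gives the lower bound on $t_b$. ∎

### 2.3 Proposed Algorithm

For the rest of this section, set
$$
\tau=c_0\min(\tau_*,\tau_p),\qquad \alpha=p/\tau,\qquad \|Z\|_\tau^2=\|Z\|_F^2+\|Z\|_H^2/\tau, \tag{4}
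$$
where $c_0<1$ is chosen as in the next lemma. Its proof is the usual leverage argument for random sampling; compare [20].

**Lemma 3.** *If $c_0$ is small enough, then with probability at least $1-\delta/4$,*
$$
\tfrac p2\|Z\|_\tau^2\le\|J\circ Z\|_F^2+\alpha\|Z\|_H^2\le\tfrac{3p}2\|Z\|_\tau^2\qquad\text{for all }Z. \tag{5}
$$

*Proof.* Regard $w_{ij}=(I+H/\tau)^{-1/2}(e_ie_j^T)$ as vectors in $\mathbb R^{nm}$. Then $\sum w_{ij}w_{ij}^T\preceq I$. By Lemma 2(a),
$$
\|w_{ij}\|_2^2\le C\sum_au_a(i)^2(\tau/s_a)^{1/(2\theta)}\le \frac{Cc_0^{1/(2\theta)}p}{\log(nm)}=:\nu .
$$
Inequality (5) says that $\|\sum(J_{ij}-p)w_{ij}w_{ij}^T\|\le p/2$. By (F2) with $v=p\nu$, it fails with probability at most $2nm\,e^{-3p/(28\nu)}$. This is at most $\delta/4$ for small $c_0$. ∎

---

**Algorithm 1.** Sobolev recovery with blockwise rank truncation

**Input:** $Y$, $J$, $S$, $T$, the rank $k$, and $\tau,\alpha$ from (4).

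1. Compute the minimizer $Z$ of $\|Y-J\circ Z\|_F^2+\alpha\|Z\|_H^2$ and its coefficient matrix $\widetilde Z$.
2. Keep the coefficients in the active cells of the hook.
3. In each block $B$ containing an active cell, replace $\widetilde Z_B$ by a best approximation of rank at most $k$.
4. Set all other coefficients to zero.

**Output:** the signal $X^{\rm A}$ with these coefficients.

---

### 2.4 Minimax Analysis of Algorithm 1

**Theorem 1.** *On every graph, with probability at least $1-\delta$ over $J$,*
$$
c\,\frac{R^2}{\tau_*}\le\mathcal R(J)\le\sup_{X\in\mathcal F}\mathbb E\big[\|X^{\rm A}-X\|_F^2\,\big|\,J\big]\le C\Big(\frac{R^2}{\tau_*}+\frac{R^2}{\tau_p}\Big). \tag{6}
$$
*In particular, $\mathcal R(J)\asymp R^2/\tau_*$ under the sampling condition $\tau_*\le\tau_p$. If $p\le1/2$ and $pm\ge C\log(nm)$, then on the same event*
$$
\mathcal R(J)\ge c\,\frac{R^2}{s_n}\Big(\frac{\log(pnm)}p\Big)^{2\theta}. \tag{7}
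$$
*Each lower bound also holds in probability: for every estimator, some $X\in\mathcal F$ causes at least that squared error with conditional probability at least $1/4$.*

When (7) applies, $g$ is bounded and $\log(pnm)\asymp\log(nm)$, both terms on the right of (6) are necessary. The rate is then determined at every noise level.

*Proof.* **Upper bound.** Fix a mask satisfying (5), and let $\mathcal MZ=J\circ Z+\alpha HZ$. Then $\mathcal M\succeq\frac p2I$. Step 1 returns
$$
Z=X-E_1+E_2,\qquad E_1=\alpha\mathcal M^{-1}HX,\qquad E_2=\mathcal M^{-1}\Xi .
$$
Since $\mathcal M\succeq\alpha H$, we have $\frac p2\|E_1\|_F^2\le\langle E_1,\mathcal ME_1\rangle\le\alpha R^2$. Hence $\|E_1\|_F^2\le2R^2/\tau$. Since $\operatorname{Cov}\Xi\preceq\eta^2\mathcal M$, the Gaussian matrix $E_2$ has covariance at most $\eta^2\mathcal M^{-1}\preceq(2\eta^2/p)I$.

The cells discarded in Step 4 have $s_at_b>\tau$, so they contribute at most $R^2/\tau$ to the squared error. The active hook cells contribute at most $\|E_1\|_F^2+2\eta^2d(\tau)/p$ in expectation.

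Let $\Delta_B$ be the error in a block treated in Step 3. The submatrix $\widetilde X_B$ has rank at most $k$, so $\Delta_B$ has rank at most $2k$. Optimality of the truncation gives
$$
\|\Delta_B\|_F^2\le2\langle\widetilde Z_B-\widetilde X_B,\Delta_B\rangle
\le2\big(\|(\widetilde E_1)_B\|_F+\sqrt{2k}\,\|(\widetilde E_2)_B\|\big)\|\Delta_B\|_F .
$$
By (F1), $\mathbb E\|\Delta_B\|_F^2\le8\|(\widetilde E_1)_B\|_F^2+Ck\ell_B\eta^2/p$. Apply Lemma 1 to the indicator of the active cells. It shows that the sum of $k\ell_B$ over these blocks is at most $4d(\tau)$.

The total error is therefore at most $C(R^2/\tau+\eta^2d(\tau)/p)$. By (3), this is at most $CR^2/\tau$.

**Lower bound in (6).** We use Assouad's method [21]. Put $d=d(\tau_*)$. Of the $d$ hook cells active at level $\tau_*$, at least half lie in the first $k$ rows, or at least half lie in the first $k$ columns. Call this set $\mathcal I_0$. Every signal whose coefficients are supported in $\mathcal I_0$ has rank at most $k$.

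Each quantity $\|J\circ(u_av_b^T)\|_F^2$ has mean $p$. With probability at least $1-\delta/4$, their average over $\mathcal I_0$ is at most $4p/\delta$. They are then at most $8p/\delta$ on a subset $\mathcal I$ with $|\mathcal I|\ge d/4$.

Consider the signals $x\sum_{\mathcal I}\pm u_av_b^T$, where $x^2=cR^2/(\tau_*d)$ and $c\le1$. They belong to $\mathcal F$, and (3) gives $x^2\le c\eta^2/p$. Changing one sign changes the law of $Y$ by at most $16c/\delta$ in Kullback–Leibler divergence. For small $c$, the total variation distance is thus at most $1/4$.

Under uniformly random signs, any estimator gets each sign wrong with probability at least $3/8$. It therefore gets at least $|\mathcal I|/8$ signs wrong with probability at least $1/4$. Each wrong sign adds at least $x^2$ to the squared error, which proves the bound.

**Lower bound (7).** Put $n_0=pnm$ and $w=\lceil\log n_0/(4p)\rceil$. The hypotheses make $n_0$ large and give $w\le(\log n_0)/p\le m$. The rows of $J$ contain at least $n_0/(2\log n_0)$ disjoint windows of length $w$. Each is unobserved with probability $(1-p)^w\ge e^{-1}n_0^{-1/2}$, independently. Some window is therefore unobserved with probability at least $1-\delta/4$.

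By Lemma 2(b), this window supports a rank-one signal $X\in\mathcal F$ with $\|X\|_F^2\ge cR^2w^{2\theta}/s_n$. The signals $X$ and $-X$ produce the same data. For one of them, the error is at least $\|X\|_F$ with probability at least $1/2$. ∎

### 2.5 Error Analysis of the ERF Model

Model (2) does not use the blocks, but they control its noise term. Put
$$
\rho=\frac{R^2}\tau+\frac{\eta^2n}p .
$$
If $\tau\ge s_nt_1$, then $d(\tau)\ge n$, and (3) gives $\rho\le2R^2/\tau$. This condition says that the lowest temporal frequency is active for every spatial frequency.

**Lemma 4.** *Suppose $pm\ge\log^4(nm)$. There is a random variable $\mathcal N\ge0$ with $\mathbb E\mathcal N\le Cp^2\rho$ such that*
$$
\langle\Xi,\Delta\rangle^2\le\mathcal N\,\max\Big(1,\frac{\operatorname{rank}\Delta}k\Big)\|\Delta\|_\tau^2\qquad\text{for all }\Delta. \tag{8}
$$

*Proof.* Let $\omega_{ab}=(1+s_at_b/\tau)^{-1}$, so that $\|\Delta\|_\tau^2=\sum\widetilde\Delta_{ab}^2/\omega_{ab}$. Define
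$$
\mathcal N=\sum_{\mathcal K}\omega_{ab}\widetilde\Xi_{ab}^2+k\sum_B\omega_B\|\widetilde\Xi_B\|^2 .
$$
In each block, $|\langle\widetilde\Xi_B,\widetilde\Delta_B\rangle|\le\sqrt{\operatorname{rank}\Delta}\,\|\widetilde\Xi_B\|\,\|\widetilde\Delta_B\|_F$. The Cauchy–Schwarz inequality now gives (8).

We next show that $\mathbb E\|\widetilde\Xi_B\|^2\le C\eta^2p\ell$, where $\ell=\ell_B$. Let $U$ contain the first $n_1=\min(n,2\ell)$ vectors $u_a$, and let $V$ contain the first $n_2=\min(m,2\ell)$ vectors $v_b$. Denote their rows by $x_i^T$ and $y_j^T$. Then $\|x_i\|_2\le1$, and $\|y_j\|_2^2\le C\ell/m$ by Lemma 2(c). The matrix $\widetilde\Xi_B/\eta$ is a submatrix of $\sum J_{ij}W_{ij}x_iy_j^T$.

Conditionally on $J$, this sum is Gaussian, and the three matrices in (F3) are
$$
\sum J_{ij}\|y_j\|_2^2\,x_ix_i^T,\qquad\sum J_{ij}\|x_i\|_2^2\,y_jy_j^T,\qquad\sum J_{ij}(x_i\otimes y_j)(x_i\otimes y_j)^T .
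$$
Their means are $pn_2I$, $pn_1I$ and $pI$. Every summand is positive semidefinite with norm at most $C\ell/m$. Also $\log^3(n_1+n_2)\le C\min(\ell,\log^3(nm))$. Applying (F3), and then (F2) to average over $J$, gives
$$
\mathbb E\|\widetilde\Xi_B\|^2\le C\eta^2\Big(p\ell+\frac\ell m\log^4(nm)\Big)\le C\eta^2p\ell .
$$
Since $\mathbb E\widetilde\Xi_{ab}^2=\eta^2p$, Lemma 1 yields $\mathbb E\mathcal N\le C\eta^2p\sum_{\mathcal K}\omega_{ab}$.

Suppose row $a$ of the hook has $b_0$ active cells. By Lemma 2(c), its other cells satisfy
$$
\omega_{ab}\le t_{b_0+1}/t_b\le C\big((b_0+1)/b\big)^{2\theta}.
$$
As $2\theta>1$, the weights in this row sum to at most $C(b_0+1)$. Hence $\sum_{\mathcal K}\omega_{ab}\le C(d(\tau)+n)$, and (3) completes the proof. ∎

We also define a starting point for (2). Let $P$ be the orthogonal projection onto $k$ leading left singular vectors of $X^{\rm A}$. Let $X^0$ minimize the quadratic part $F_0=F-\beta\|\cdot\|_{\rm erf}$ over the subspace $\{Z:PZ=Z\}$. This requires one more linear solve.

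**Theorem 2.** *Suppose $pm\ge\log^4(nm)$. In (2), take $\alpha$ from (4) and $\beta=C_1p\rho/(k\sigma)$, where $C_1$ is a sufficiently large constant. Take any $\sigma>0$ small enough that*
$$
\beta\ge C_1\eta\sqrt{n+m}+(p+\alpha s_nt_m)\sigma. \tag{9}
$$

*(a) With probability at least $1-\delta$, simultaneously for all $X\in\mathcal F$ and $\xi\ge0$, every $\widehat X$ with $F(\widehat X)\le F(X)+p\xi$ satisfies*
$$
\|\widehat X-X\|_F^2\le C(\rho+\xi).
$$
*In particular, global minimizers attain the minimax rate $R^2/\tau_*$ when $\tau_*\le\tau_p$ and $\tau\ge s_nt_1$.*

*(b) For each $X\in\mathcal F$, with probability at least $1-\delta$, every $\widehat X$ with $F(\widehat X)\le F(X^0)$ satisfies $\|\widehat X-X\|_F^2\le C(s_n/s_1)\rho$.*

Part (b) covers all iterates and limit points of any method that starts at $X^0$ and does not increase $F$. An example is the proximal iteratively reweighted nuclear norm method [22].

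*Proof.* (a) We adapt the basic inequality for rank penalties [14]. By Lemmas 3 and 4, (F1) and Markov's inequality, with probability at least $1-3\delta/4$ we have (5) and
$$
\mathcal N\le Cp^2\rho,\qquad\|\Xi\|\le C\eta\sqrt{n+m}.
$$
This event does not depend on $X$.

Split the singular value decomposition as $\widehat X=X_1+X_2$, where $X_1$ contains the $j$ singular values exceeding $\sigma$. The integral $\int_0^ye^{-x^2/\sigma^2}dx$ lies between $\frac12\min(y,\sigma)$ and $\sigma$. Therefore
$$
\|\widehat X\|_{\rm erf}\ge\tfrac12(j\sigma+\|X_2\|_*),\qquad\|X\|_{\rm erf}\le k\sigma .
$$
Put $\Delta=\widehat X-X$ and expand $F(\widehat X)\le F(X)+p\xi$. Using $\|\widehat X\|_H^2\ge\frac12\|\Delta\|_H^2-R^2$ and (5), we obtain
$$
\frac p8\|\Delta\|_\tau^2+\frac{\beta\sigma j}2+\frac\beta2\|X_2\|_*\le\langle\Xi,\Delta\rangle+\alpha R^2+\beta\sigma k+p\xi. \tag{10}
$$

The matrix $\Delta-X_2=X_1-X$ has rank at most $j+k$. By (8) and Young's inequality,
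$$
\begin{aligned}
\langle\Xi,\Delta\rangle&\le\frac p{32}\|\Delta-X_2\|_\tau^2+\frac{8\mathcal N}p\Big(1+\frac jk\Big)+\|\Xi\|\,\|X_2\|_*\\
&\le\frac p{16}\|\Delta\|_\tau^2+\frac{8\mathcal N}p\Big(1+\frac jk\Big)+\Big(\|\Xi\|+\frac{(p+\alpha s_nt_m)\sigma}{16}\Big)\|X_2\|_* .
\end{aligned}
$$
The second line uses $\|X_2\|_F^2\le\sigma\|X_2\|_*$.

For large $C_1$, we have $\beta\sigma\ge16\mathcal N/(pk)$. Together with (9), this lets the left side of (10) absorb the terms containing $j$ and $\|X_2\|_*$. What remains is
$$
\frac p{16}\|\Delta\|_\tau^2\le\frac{8\mathcal N}p+\alpha R^2+\beta\sigma k+p\xi\le Cp(\rho+\xi).
$$

(b) By the upper bound in Theorem 1 and Markov's inequality, $\|X^{\rm A}-X\|_F^2\le C\rho$ outside a further event of probability $\delta/4$. Put $\kappa=s_n/s_1$ and $\Delta=PX-X$. Since $PX^{\rm A}$ is a best rank-$k$ approximation of $X^{\rm A}$,
$$
\|\Delta\|_F\le\|X-X^{\rm A}\|_F+\|(I-P)X^{\rm A}\|_F\le2\|X-X^{\rm A}\|_F .
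$$
Both $\|PX\|_H^2$ and $\|\Delta\|_H^2$ are at most $s_n\|XD_\theta\|_F^2\le\kappa R^2$. Thus $\|\Delta\|_\tau^2\le C\kappa\rho$. Both $X^0$ and $\Delta$ have rank at most $k$, so (5) and (8) give
$$
\begin{aligned}
F(X^0)-F(X)&\le F_0(PX)-F_0(X)+\beta\sigma k\\
&\le\tfrac{3p}4\|\Delta\|_\tau^2+\sqrt{\mathcal N}\,\|\Delta\|_\tau+\tfrac\alpha2\kappa R^2+\beta\sigma k\le C\kappa p\rho .
\end{aligned}
$$
Now apply (a) with $\xi=C\kappa\rho$. ∎

## 3 Comparison with Convex Models

We now fix $\epsilon$, $r$ and $p\in(0,1]$, and allow constants to depend on them. The constants remain independent of the graph and of $n,m,k,R,\eta$.

### 3.1 The Optimal Rate for Long Records

Define
$$
h=\Big(\frac{pR^2m^{2\theta}}{k\eta^2}\Big)^{1/(2\theta+1)},\qquad\rho_*=\frac{k\eta^2h}p=R^2\Big(\frac mh\Big)^{2\theta}.
$$
Up to constants, $h$ is the number of temporal frequencies that can be resolved. We consider the range
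$$
n\le h\le\frac{m}{\max(\sqrt n,\ \log(nm))},\qquad pm\ge\log^4(nm). \tag{11}
$$
For example, (11) holds for large $n$ when $h=n$ and $m=n^2$.

**Corollary 1.** *Under (11), $\mathcal R(J)\asymp\rho_*$ with probability at least $1-\delta$. With the tuning of Theorem 2, for each $X\in\mathcal F$ and with probability at least $1-\delta$, every $\widehat X$ with $F(\widehat X)\le F(X^0)$ has squared error at most $C\rho_*$.*

*Proof.* We have $s_a\asymp1$ and $g\asymp1$. By Lemma 2(c), at level $c(h/m)^{2\theta}$ with $c$ small, only cells with $b\le h$ are active. The hook then has at most $kh+kn\le2kh$ active cells. At level $C(h/m)^{2\theta}$ with $C$ large, it has at least $kh$.

Since $kh(h/m)^{2\theta}=pR^2/\eta^2$, it follows that $\tau_*\asymp(h/m)^{2\theta}$. Moreover, (11) gives $\tau_p\ge c\tau_*$ and $\eta^2n/p\le\rho_*$. Apply Theorems 1 and 2(b). ∎

### 3.2 Lower Bound for Convex and Weakly Convex Penalties

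Fix $\bar r\ge0$ and $\vartheta\ge\theta$, on which constants may also depend. We call $Q$ *admissible* if it is a finite sum
$$
QZ=\sum_j\alpha_j(L+\epsilon_jI)^{r_j}Z\,T^{\theta_j/\theta},\qquad\alpha_j,\epsilon_j\ge0,\quad0\le r_j\le\bar r,\quad0\le\theta_j\le\vartheta .
$$
Every operator in Table 1 is admissible with $\vartheta=\theta$ and $\bar r=\max(1,r)$.

For $\mu\ge0$, a *$\mu$-weakly convex spectral penalty* is a real-valued function $\Psi$ of the singular values such that $\Psi_\mu=\Psi+\frac\mu2\|\cdot\|_F^2$ is convex. A matrix $\widehat X$ is *stationary* for (1) if
$$
\Gamma:=Y-J\circ\widehat X-Q\widehat X+\mu\widehat X\in\partial\Psi_\mu(\widehat X). \tag{12}
$$
All local and global minimizers are stationary.

By a theorem of Lewis [23], a subgradient of a convex spectral function shares an ordered singular value decomposition with its base point. Thus (12) implies
$$
\widehat X=\sum_i\hat\sigma_i\,\hat u_i\hat v_i^T,\qquad\Gamma=\sum_i\gamma_i\,\hat u_i\hat v_i^T, \tag{13}
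$$
where both $(\hat\sigma_i)$ and $(\gamma_i)$ are nonnegative and nonincreasing.

This ordering causes the loss. A convex penalty shrinks the leading singular directions at least as much as the others. The Sobolev term lets some high-frequency noise through in all $n$ directions, and shrinkage strong enough to remove that noise also damages the signal.

**Theorem 3.** *Suppose that $n\le h\le m/\sqrt n$, and that*
$$
\Lambda:=\frac{(n/k)^{1/(4\vartheta)}}{(1+\mu)^2}
$$
*exceeds a sufficiently large constant. On every graph there is a signal $X\in\mathcal F$ with the following property. With probability at least $1-\delta$, simultaneously for all admissible $Q$ and all $\mu$-weakly convex spectral penalties $\Psi$, every stationary point of (1) satisfies*
$$
\|\widehat X-X\|_F^2\ge c\,\Lambda^{2\theta/(2\theta+1)}\rho_* .
$$
*The constants do not depend on $\mu$. For convex $\Psi$ and $\vartheta=\theta$, the bound is $c\,(n/k)^{1/(4\theta+2)}\rho_*$.*

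Because the statement is simultaneous, $Q$ and $\Psi$ may be chosen after seeing both the data and $X$.

*Proof.* **The signal.** Let $C_2\ge4$ be a constant chosen at the end. The constants $c,c_1,C$ in the estimates below do not depend on it. Define $K$ by $2C_2K^{1+1/(2\theta)}=\Lambda$. For large $\Lambda$, we have $K\ge1$, and $n/k$ is as large as we need. Set
$$
b_0=\lceil hK^{-1/(2\theta)}\rceil,\qquad b_1=\lceil C_2(1+\mu)^2Kh\rceil .
$$
Since $K^{1/(2\theta)}\le(n/k)^{1/(4\vartheta)}\le\sqrt{n/k}$ and $n\le h\le m/\sqrt n$,
$$
k\le b_0\le2hK^{-1/(2\theta)},\qquad\max(n,2b_0)\le b_1\le m,\qquad(b_1/b_0)^{2\vartheta}\le\sqrt{n/k}. \tag{14}
$$

Let $U=[u_{n-k+1},\dots,u_n]$ and $V=[v_{b_0},\dots,v_{b_0+k-1}]$. Take
$$
X=\frac A{\sqrt k}\,UV^T,\qquad A^2=c_1K\rho_* .
$$
Then $\|X\|_F=A$. By Lemma 2(c) and (14), $\|X\|_H^2\le s_nt_{2b_0}A^2\le Cc_1R^2$. Hence $X\in\mathcal F$ for small $c_1$.

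**The noise.** Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_{b_1}$. With probability at least $1-\delta$,
$$
\|\Xi V\|_F^2\le C\eta^2nk,\qquad\|\Xi\Pi\|^2\le C\eta^2b_1,\qquad\|\Xi\Pi\|_F^2\ge\tfrac12\eta^2p\,nb_1 .
$$
The first two bounds follow from Markov's inequality and (F1). For the third, the squared row norms of $\Xi\Pi$ are independent, with mean $\eta^2pb_1$ and second moment at most $3\eta^4b_1^2$. Chebyshev's inequality bounds its failure probability by $12/(p^2n)$.

The first bound and $n\le h$ give $\|\Xi V\|_F\le CA$. For large $n/k$, the other two give
$$
\min_{\operatorname{rank}Z\le k}\|\Xi\Pi-Z\|_F^2\ge\|\Xi\Pi\|_F^2-k\|\Xi\Pi\|^2\ge c\,\eta^2nb_1. \tag{15}
$$

The rest of the proof is deterministic. Suppose that some stationary point has error $\Delta=\widehat X-X$ with $\|\Delta\|_F\le A/4$. Then $\|\widehat X\|_F\le5A/4$, and (12) becomes
$$
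\Gamma+Q\widehat X=\Xi-J\circ\Delta+\mu\widehat X. \tag{16}
$$

**Accuracy forces weak regularization.** The operator $Q$ multiplies the coefficient in cell $(a,b)$ by a number $q_{ab}\ge0$. Let $q_-$ be the minimum of $q_{ab}$ over $a>n-k$ and $b_0\le b<b_0+k$.

Take the inner product of (16) with $\widehat XVV^T$. The right side is at most
$$
\big(\|\Xi V\|_F+\|\Delta\|_F+\mu\|\widehat X\|_F\big)\|\widehat X\|_F\le C(1+\mu)A^2 .
$$
On the left, the term containing $Q$ is at least $q_-\|U^T\widehat XV\|_F^2\ge q_-(3A/4)^2$. By (13), the other term is
$$
\langle\Gamma,\widehat XVV^T\rangle=\sum_i\gamma_i\hat\sigma_i\|V^T\hat v_i\|_2^2\ge\gamma_k\sum_{i\le k}\hat\sigma_i\|V^T\hat v_i\|_2^2 .
$$

To bound the last sum, let $\widehat X_k$ consist of the first $k$ terms in (13). Then $\|\widehat X_k-X\|_F\le2\|\Delta\|_F\le A/2$. The Cauchy–Schwarz inequality gives
$$
\frac{\sqrt k\,A}2\le\langle\widehat X_k,UV^T\rangle\le\Big(\sum_{i\le k}\hat\sigma_i\Big)^{1/2}\Big(\sum_{i\le k}\hat\sigma_i\|V^T\hat v_i\|_2^2\Big)^{1/2}.
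$$
Since $\sum_{i\le k}\hat\sigma_i\le5\sqrt kA/4$, the last sum is at least $\sqrt kA/5$. We conclude that
$$
q_-\le C(1+\mu),\qquad\gamma_k\le C(1+\mu)A/\sqrt k. \tag{17}
$$

**Weak regularization cannot balance the noise.** We have $k\le n/4$, $\operatorname{tr}L=n$ and $\|L\|\le2$. Hence the $k$ largest eigenvalues of $L$ are at least $1/2$. Comparing each term of $Q$ by Lemma 2(c), and then using (14) and (17), gives
$$
q_+:=\max_{a\le n,\ b\le b_1}q_{ab}\le C(b_1/b_0)^{2\vartheta}q_-\le C(1+\mu)\sqrt{n/k}.
$$

Let $\Gamma_k$ consist of the first $k$ terms of $\Gamma$ in (13), so that $\|\Gamma-\Gamma_k\|_F\le\sqrt n\,\gamma_k$. Multiplying (16) by $\Pi$ on the right yields
$$
\|\Xi\Pi-\Gamma_k\Pi\|_F\le\sqrt n\,\gamma_k+(q_++\mu)\|\widehat X\|_F+\|\Delta\|_F\le C(1+\mu)A\sqrt{n/k}.
$$
The matrix $\Gamma_k\Pi$ has rank at most $k$. Thus (15) implies
$$
b_1\le\frac{C(1+\mu)^2A^2}{k\eta^2}\le C_3(1+\mu)^2Kh,
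$$
with $C_3$ independent of $C_2$. Choosing $C_2>C_3$ contradicts the definition of $b_1$.

Every stationary point therefore satisfies $\|\Delta\|_F^2>A^2/16=c_1K\rho_*/16$. Since $K=(\Lambda/2C_2)^{2\theta/(2\theta+1)}$, this proves the theorem. ∎

Corollary 1 and Theorem 3 give the last column of Table 1, under (11) and for large $n/k$.

### 3.3 Discussions

*How much nonconvexity is needed.* The derivative of $e^{-x^2/\sigma^2}$ is at least $-\sqrt{2/e}/\sigma$. By [23], the ERF penalty is therefore $\mu$-weakly convex with $\mu=\sqrt{2/e}\,\beta/\sigma$. Under (11) and for large $n/k$, Theorem 3 shows that a stationary point of (2) can attain the optimal rate over $\mathcal F$ only if $\beta/\sigma\ge c(n/k)^{1/(8\theta)}$. Some restriction on $\sigma$, as in Theorem 2, is thus unavoidable.

*How much low rank helps.* The answer depends on the spectrum of $S$. In Corollary 1, the error grows like $k^{2\theta/(2\theta+1)}$. On a $q$-dimensional periodic grid with $\epsilon=n^{-2/q}$ and $r=q\theta$, we instead have $s_at_b\asymp(ab/nm)^{2\theta}$. Then $d(\tau)\asymp x\log(k+1)$, where $x=nm\tau^{1/(2\theta)}$, as long as $Ck\le x\le c\min(n,m)$. In this range, the rank affects $R^2/\tau_*$ only through $\log(k+1)$. The error (7), which comes from gaps in the mask, is already present at rank one.

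*Scope.* The tuning in Theorems 1 and 2 uses $k$, $R$ and $\eta$. Theorem 2 applies to points with small objective value, and we do not prove that the ADMM of [1] reaches one. Theorem 3 concerns models of the form (1) with smoothness terms of bounded order. It does not cover other convex programs, such as those with a hard frequency cutoff, and we do not claim that its exponent is sharp. The results concern orders of growth and do not quantify the differences seen on the data sets in [1].

## 4 Conclusions and Future Work

Under the sampling condition, knowing that a Sobolev-smooth signal has rank $k$ is worth as much, up to constants, as knowing that its joint spectrum lies in the first $k$ rows and columns. The tuned ERF model obtains this benefit under the conditions of Theorem 2. In the long-record range of Section 3, replacing its penalty by any convex function of the singular values costs a power of $n/k$. Open directions include data-driven tuning, the exact loss of the nuclear norm, and corresponding bounds for the $\ell_1$ data fidelity with outliers.
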